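# RECENTERING WITHOUT LOSS OF COVERAGE FOR PRIVATE DISTRIBUTION FUNCTIONS AND CORRELATED ORDERED MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical locally private reports give an unbiased but nonmonotone estimate of a distribution function. Moving its pointwise confidence intervals to the cumulative maximum can destroy their coverage. We show that a different monotone correction avoids this loss. For every covariance matrix, we construct an explicit monotone estimator of an ordered Gaussian mean whose absolute error is stochastically no larger than the raw error at every coordinate. The result is exact in every dimension. It removes the independence assumption from the classical domination theorems of Lee (1981) and Kelly (1989), and the estimator reduces to isotonic regression in their setting. For dyadic optimized unary encoding reports, one monotone curve retains the known uniform risk bounds and centers all the original pointwise intervals. Their asymptotic coverage is at least nominal, uniformly over distributions and grid thresholds, including on grids of superpolynomial size. The domination bound is minimax at each coordinate and has no analogue for general partial orders.

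## 1 INTRODUCTION

An analyst who receives a private estimate of a cumulative distribution function (CDF) expects a nondecreasing curve with a margin of error at each threshold. Under local differential privacy (LDP), the hierarchical estimates of Cormode et al. (2019) are unbiased and nearly Gaussian, so margins of error are available. These estimates are not monotone, however, and correcting their shape changes their sampling distribution.

Anonymous (2026) exposes this conflict for the TreeOUE protocol. The cumulative maximum never enlarges the worst-threshold error, yet it can move the estimate at $1/2$ by an unbounded number of standard errors (their Proposition F.1). In their experiments, recentering lowers coverage from 96.2% to 63.8%, and least-squares (LS) reconstruction does not repair it. They therefore release one curve for estimation and center their intervals at another. We ask whether this separation is necessary. *Is there a monotone curve at which every pointwise interval can be recentered, with its length unchanged, without losing coverage?*

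General results on monotone corrections do not decide the question. Rearrangement and isotonic projection reduce global losses and preserve simultaneous bands (Chernozhukov et al., 2009; Westling et al., 2020). Liu et al. (2026) use projection to attain sharp integrated risk under LDP. Westling et al. justify recentering when the correction is asymptotically negligible, which is the property that fails in the example above.

The closest results come from order-restricted inference. For *independent* normal observations, Lee (1981) proves that isotonic regression lowers the mean squared error of each coordinate. Kelly (1989) strengthens this to stochastic domination of the absolute error. Hwang & Peddada (1994) extend such results to elliptical laws with diagonal scale matrix, and also construct other improved intervals for nondiagonal matrices. Peddada et al. (2005) propose an iterative estimator for correlated data. The correlated bivariate case is well understood (Chang et al., 2017; Garg & Misra, 2021). Pooling with covariance-dependent weights is thus an established idea. We know of no earlier monotone estimator shown to dominate at all coordinates for every covariance matrix in arbitrary dimension.

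Our construction, the *peeling estimator*, has this property. It assigns to each interval of indices its minimum-variance convex average and combines these averages by a recursion of medians. Convexity fixes the sign of the bias of a one-sided average. Minimum variance controls the covariances between nested averages. Together they give an injection from outcomes on which recentering loses coverage to outcomes, at least as probable, on which it gains coverage.

The estimator is also nonexpansive in the supremum norm. This preserves the uniform risk bounds for TreeOUE and lets us transfer the Gaussian theorem to the private reports. No smoothness, strict monotonicity or separation between neighboring thresholds is needed.

Section 2 defines the estimator, Section 3 states its guarantees, and Section 4 compares it with standard corrections. Section 5 concludes. Proofs are in the appendices.

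## 2 A COVARIANCE-ADAPTED MONOTONE RELEASE

### 2.1 ORDERED TARGET AND INTERVAL AVERAGES

Let $g\in\mathbb R^K$ estimate a vector $f$ with $f_1\le\dots\le f_K$, and let $\Sigma$ be a positive semidefinite $K\times K$ matrix. For each index interval $I=[i,j]=\{i,\dots,j\}$, choose

$$
\lambda_I\in\arg\min\Big\{\lambda^\top\Sigma\lambda:\ \lambda\ge0,\ \mathbf 1^\top\lambda=1,\ \lambda_l=0\text{ for }l\notin I\Big\}.\tag{1}
$$

Write $M_I=\lambda_I^\top g$ and $v_I=\lambda_I^\top\Sigma\lambda_I$. The minimizer is unique when $\Sigma$ is positive definite. Otherwise, any fixed choice may be used.

### 2.2 PEELING

**Definition 2.1.** *For $i\le k\le j$, define recursively*

$$
T_k^{i,j}=\operatorname{median}\big\{T_k^{i+1,j},\ M_{[i,j]},\ T_k^{i,j-1}\big\},\qquad T_k^{k+1,j}=-\infty,\quad T_k^{i,k-1}=+\infty.\tag{2}
$$

*The peeling estimator is $T^\Sigma(g)=(T_k^{1,K})_{k=1}^K$. We omit $\Sigma$ when it is clear.*

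The computation takes $O(K^2)$ convex quadratic programs and $O(K^3)$ further operations.

The name comes from an equivalent procedure. Fix a level $\tau$ and start with $I=[1,K]$. If $M_I>\tau$, delete the right endpoint of $I$ and mark it *high*. Otherwise, delete the left endpoint and mark it *low*. Repeat until no index remains.

**Lemma 2.2.** *The following statements hold for every $g$.*

(a) *$T_k(g)>\tau$ if and only if peeling at level $\tau$ marks $k$ high. Consequently, $T(g)$ is nondecreasing.*

(b) *For $i\le k\le j$, we have $\min_{j'\ge k}M_{[i,j']}\le T_k(g)\le\max_{i'\le k}M_{[i',j]}$.*

(c) *The map $T$ fixes nondecreasing vectors, commutes with positive scaling and addition of constants, and satisfies $\|T(g)-T(g')\|_\infty\le\|g-g'\|_\infty$.*

### 2.3 HIERARCHICAL REPORTS AND THE RELEASED CDF

We use the protocol of Anonymous (2026) unchanged. Users hold independent observations from a CDF $F$ on $[0,1]$. Put $D=2^J\ge2$, $K=D-1$, $x_k=k/D$ and $f_k=F(x_k)$. Let

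$$
q=\frac1{1+e^\varepsilon},\qquad a=\frac12-q,\qquad\kappa=\frac{q(1-q)}{a^2}=\frac1{4a^2}-1 .
$$

Each of $m$ independent cycles contains one user for each level $r=1,\dots,J$. That user sends one bit $Y_\nu$ for each right-closed dyadic cell $\nu$ of length $2^{-r}$, with zero placed in the first cell. Given the observation, the bits are independent. Their success probability is $1/2$ for the occupied cell and $q$ for the others. This channel is $\varepsilon$-LDP.

Let $W_b$ collect the scores $(Y_\nu-q)/a$ in cycle $b$, and let $\overline W$ be their average over cycles. Their mean is the vector $\pi$ of cell masses. A score has conditional variance $\kappa+1$ in the occupied cell and $\kappa$ elsewhere. Hence the covariance $\Omega(\pi)$ of $W_b$ is block diagonal, with level-$r$ block

$$
\kappa I+2\operatorname{diag}(\pi_r)-\pi_r\pi_r^\top\succeq\kappa I.\tag{3}
$$

The *canonical* decoder sums the $\ell_k$ nodes in the dyadic decomposition of $[0,x_k]$, where $\ell_k$ is the number of ones in the binary expansion of $k$. The *LS* decoder fits leaf masses of total one to all node scores and sums the first $k$. Both have the form

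$$
V_b=d+RW_b,\qquad g=m^{-1}\sum_{b=1}^mV_b,
$$

with public $d$ and $R$. Let $w_k$ be row $k$ of $R$, and let $\widehat\sigma_k^2$ be the sample variance of the $V_{b,k}$. The raw interval is $g_k\pm z_{1-\alpha/2}\widehat\sigma_k/\sqrt m$.

We use three facts from Anonymous (2026, Section 2.2 and Lemma D.1). Both decoders are unbiased for every $F$, both satisfy $\|w_k\|_2^2\le\ell_k$, and every deterministic vector $w$ satisfies

$$
\mathbb E\exp\{w^\top(\overline W-\pi)\}\le\exp\Big\{\Big(\frac1{8a^2}+\frac14\Big)\frac{\|w\|_2^2}{m}\Big\}.\tag{4}
$$

To choose weights, average the first $m_0=\lfloor m^{2/3}\rfloor$ cycles. Project each level of this average onto the probability simplex in Euclidean norm, and call the result $\widehat\pi$. Set

$$
\widehat\Sigma=R\,\Omega(\widehat\pi)R^\top,\qquad\widehat F(x_k)=\operatorname{clamp}_{[0,1]}T_k^{\widehat\Sigma}(g).\tag{5}
$$

All $m$ cycles enter $g$. Put $\widehat F(0)=0$ and $\widehat F(1)=1$, and keep $\widehat F$ constant on each $[x_k,x_{k+1})$. The result is a CDF computed from the existing reports, so it has no further privacy cost.

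## 3 ESTIMATION AND COVERAGE GUARANTEES

### 3.1 EXACT DOMINATION FOR EVERY COVARIANCE

The main result covers Gaussian noise and, more generally, unimodal elliptical noise. Write $\overline\Phi$ for the standard-normal upper tail.

**Theorem 3.1** (Coordinatewise domination). *Let $g=f+B\xi$, where $B$ is any matrix with $K$ rows and $\xi$ has a density that is a nonincreasing function of $\|\xi\|_2$. Put $\Sigma=BB^\top$. For every nondecreasing $f$, every $k$ and every $t>0$,*

$$
\mathbb P\{|T^\Sigma_k(g)-f_k|>t\}\le\mathbb P\{|g_k-f_k|>t\}.\tag{6}
$$

*In particular, if $g\sim N(f,\Sigma)$, the interval $T_k^\Sigma(g)\pm z_{1-\alpha/2}\Sigma_{kk}^{1/2}$ covers $f_k$ with probability at least $1-\alpha$, for all $k$ and $\alpha$.*

The same estimator serves all coordinates and confidence levels. Integrating (6) shows that it does not increase the risk under any nondecreasing function of the absolute error at a coordinate. The theorem applies without approximation to centrally private prefix sums released with Gaussian noise.

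The proof is a variant of the first-passage argument behind Lévy's maximal inequality. Suppose that the raw error is at most $t$ and the corrected error exceeds $t$. We take the shortest interval ending at $k$ whose average exceeds $f_k+t$, and shift the noise so that this average falls by $2t$. Averages over its subintervals fall by at least $2t$, which makes the raw error at most $-t$. Averages over intervals containing it fall by at most $2t$, which keeps the corrected error above $-t$. The shift is injective and does not decrease the density (Appendix B).

The estimator also benefits from pooling where the target is nearly flat.

**Proposition 3.2.** *If $g\sim N(f,\Sigma)$ with $f$ nondecreasing, then for $i\le k\le j$ and $z>0$,*

$$
\mathbb P\{T_k>f_j+z\,v_{[k,j]}^{1/2}\}\le2\overline\Phi(z),\qquad\mathbb P\{T_k<f_i-z\,v_{[i,k]}^{1/2}\}\le2\overline\Phi(z).\tag{7}
$$

The windows in (7) may be optimized for the unknown $f$, since the estimator does not depend on them. Taking $i=j=k$ shows that a one-sided error probability at most doubles.

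### 3.2 ESTIMATED COVARIANCE AND PRIVATE REPORTS

On a fixed grid, asymptotic normality and a consistent covariance estimate suffice. The covariance may be estimated from the same data.

**Corollary 3.3.** *Fix $K$, and let $f_n$ be any sequence of nondecreasing vectors. Suppose that $\sqrt n(g_n-f_n)\rightsquigarrow N(0,\Sigma)$ with $\Sigma$ positive definite, and that positive semidefinite estimates $\widehat\Sigma_n$ converge in probability to $\Sigma$. For every $k$ and $0<\alpha<1$,*

$$
\liminf_{n\to\infty}\mathbb P\Big\{|T_k^{\widehat\Sigma_n}(g_n)-f_{n,k}|\le z_{1-\alpha/2}(\widehat\Sigma_{n,kk}/n)^{1/2}\Big\}\ge1-\alpha .
$$

Ties and gaps of order $n^{-1/2}$ are allowed. For TreeOUE, the grid can also grow.

**Theorem 3.4** (One curve for estimation and inference). *Let $0<\varepsilon\le\varepsilon_{\max}$ and $m\ge8$, and use either decoder. For every distribution $F$ on $[0,1]$, every $1\le k<D$ and every $0<\alpha<1$, the release* (5) *satisfies*

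$$
\mathbb P\Big\{|\widehat F(x_k)-F(x_k)|\le z_{1-\alpha/2}\frac{\widehat\sigma_k}{\sqrt m}\Big\}\ge1-\alpha-C\,\frac{\{\log(Dm)\}^{7/2}}{m^{1/6}},\tag{8}
$$

*where $C$ depends only on $\varepsilon_{\max}$. Moreover, for every realization of the reports,*

$$
\|\widehat F-F\|_\infty\le\max_k|g_k-F(x_k)|+\omega_D(F),\tag{9}
$$

*where $\omega_D(F)$ is the uniform error of the same step extension applied to the true grid values.*

The uniform upper bounds of Anonymous (2026) are proved by controlling the right side of (9). They therefore hold for $\widehat F$ with the same constants, including the rate $(\log n)^{3/2}/\{\tanh(\varepsilon/2)\sqrt n\}$ for $n$ users on Hölder classes.

The remainder in (8) vanishes whenever $\log(Dm)=o(m^{1/21})$. This includes the regime of their recentering counterexample. We have not optimized the exponents. At an off-grid target, a public bound on the grid bias can be added to the upper endpoint, as for their raw intervals.

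Fixed public weights give a guarantee at every sample size and privacy level, at the cost of a universal constant.

**Proposition 3.5.** *Replace $\widehat\Sigma$ in* (5) *by $RR^\top$. For all $F$, $\varepsilon>0$, $m\ge1$, $1\le k<D$ and $u>0$,*

$$
\mathbb P\Big\{|\widehat F(x_k)-F(x_k)|>\frac{C(1+u)}a\sqrt{\frac{\ell_k}m}\Big\}\le4e^{-u^2},
$$

*where $C$ is universal. Inequality* (9) *continues to hold.*

Each threshold thus keeps the error scale of its own node count, however noisy its neighbors are. Appendix C proves the results of this subsection.

### 3.3 OPTIMALITY AND THE ROLE OF THE TOTAL ORDER

The bound (6) cannot be improved uniformly, and it depends on the indices being totally ordered.

**Proposition 3.6.** (a) *Let $g\sim N(f,\Sigma)$ with $\Sigma$ positive definite. For every estimator $\widehat f_k$ and every $t>0$,*

$$
\sup_{f_1\le\dots\le f_K}\mathbb P_f\{|\widehat f_k-f_k|>t\}\ge2\overline\Phi(t/\Sigma_{kk}^{1/2}).
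$$

(b) *Let $g\sim N(f,I_{2N})$, subject to $f_i\le f_j$ whenever $i\le N<j$. For every estimator obeying these constraints, there are an admissible $f$ and a coordinate $k$ such that*

$$
\mathbb P_f\Big\{|\widehat f_k-f_k|\ge\tfrac12\sqrt{\log(1+N/4)}\Big\}\ge\tfrac14 .
$$

By part (a), peeling is minimax for all coordinates and interval lengths at once. Lee (1988) showed that the restricted maximum likelihood estimator can fail under a tree order. Part (b) gives an order under which every order-respecting estimator fails for large $N$. Appendix D contains both proofs.

## 4 EXACT COMPARISONS

Our comparisons are analytic, and we report no simulations. Two familiar corrections are special cases of peeling.

For diagonal positive definite $\Sigma$, the weights (1) are proportional to inverse variances. Lemma 2.2(b) and the classical max–min formulas (Robertson et al., 1988) identify $T$ with weighted isotonic regression. Theorem 3.1 then recovers the inequality of Kelly (1989).

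For noise with independent increments, the left endpoint minimizes the variance in each interval. Thus $M_{[i,j]}=g_i$ and $T_k=\max_{i\le k}g_i$. The cumulative maximum is therefore valid for sums of independently perturbed bins, although it fails for a tree. For a Gaussian random walk with $f=0$, the ratio $T_K/\sqrt K$ converges in law to $|N(0,1)|$. The factor two in (7) is therefore sharp for peeling.

None of the standard corrections works for all covariances. In each example below, $f=0$ and the $\xi_i$ are independent standard normals. The corrected last coordinate, divided by its raw standard error, tends to infinity in probability. Its recentered interval consequently has coverage tending to zero, whereas peeling retains at least $1-\alpha$.

- **Cumulative maximum, rearrangement and symmetric envelope.** Take $g_i=\xi_i$. The first two rules return $\max_i\xi_i$. The symmetric envelope of Anonymous (2026) returns $(\max_i\xi_i+\xi_K)/2$.
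- **Restricted maximum likelihood.** Take $g_k=\sum_{i\le k}\xi_i$. The estimate is $\xi_1+\sum_{i\ge2}\max(\xi_i,0)$. It has order $K$, while the standard error is $\sqrt K$.
- **Isotonic regression with equal or inverse-variance weights.** Use $N$ consecutive blocks of lengths $N^{N-1},\dots,N,1$, with common value $\xi_i$ in block $i$. The estimate is the largest suffix average. The suffix beginning at block $i$ gives that block weight at least $1-1/N$. The estimate is therefore at least $\max_i\xi_i-(2/N)\max_i|\xi_i|$.

Other positive isotonic weights cannot restore (6) in general. For $g=(\xi_1,\xi_1+\xi_2)$, they give the first coordinate $\xi_1+s\min(\xi_2,0)$ for some $s>0$. This independent shift strictly lowers the coverage of every symmetric interval.

## 5 CONCLUDING REMARKS

Monotonicity is compatible with pointwise Gaussian inference under arbitrary dependence. A correction that uses the joint covariance can enforce order without increasing any two-sided pointwise error probability or the maximum grid error. For hierarchical private reports, the published CDF can therefore also center the pointwise intervals.

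Two questions remain. Our rule uses correlations, and we do not know whether marginal standard errors alone suffice for (6). We also do not claim that a studentized *simultaneous* band can be recentered at the peeling estimate. The ordered bands of Anonymous (2026) remain available for simultaneous inference.

## A AUXILIARY RESULTS

### A.1 THE MEDIAN RECURSION

The recursion (2) and the peeling procedure make sense for any real array $(M_I)$. As a function of this array, $T_k$ is nondecreasing in each entry. It commutes with positive scaling and with adding one constant to all entries. Since the median is symmetric and odd, reversing the indices and negating the array also reverses and negates $T$. We call this property *reversal symmetry*.

*Proof of Lemma 2.2.* We first prove, by induction on $j-i$, that

$$
T_k^{i+1,j}\le T_k^{i,j}\le T_k^{i,j-1}.\tag{10}
$$

By (2), it suffices to show that the outer terms are in this order. That is immediate if $i=k$ or $j=k$. Otherwise, the induction hypothesis gives $T_k^{i+1,j}\le T_k^{i+1,j-1}\le T_k^{i,j-1}$.

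Suppose that $M_{[i,j]}>\tau$. By (10), $T_k^{i,j}>\tau$ exactly when $T_k^{i,j-1}>\tau$. If instead $M_{[i,j]}\le\tau$, then $T_k^{i,j}>\tau$ exactly when $T_k^{i+1,j}>\tau$. These equivalences follow the peeling steps. They terminate at $+\infty$ if $k$ is marked high and at $-\infty$ otherwise. The high indices form a final segment of $[1,K]$, so $T$ is nondecreasing. This proves (a) for every array.

If $k$ is marked high, each $j\ge k$ is deleted from the right of some $[i',j]$ with $i'\le k$. That interval has $M_{[i',j]}>\tau$. Letting $\tau\uparrow T_k$ proves the upper bound in (b), and reversal symmetry gives the lower bound.

For nondecreasing $g$, we have $M_{[i',k]}\le g_k\le M_{[k,j']}$, so (b) yields $T_k=g_k$. Each $M_I$ is a convex average of $g$. The remaining claims in (c) therefore follow from the array properties above. □

### A.2 NESTED AVERAGES AND A FIRST-PASSAGE SHIFT

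Let $\Sigma=BB^\top$ and $p_I=B^\top\lambda_I$, so that $v_I=\|p_I\|_2^2$.

**Lemma A.1.** *If $I'\subseteq I\subseteq I''$, then*

$$
\langle p_{I'},p_I\rangle\ge v_I,\qquad\langle p_{I''},p_I\rangle\le v_I,\qquad\|p_{I'}-p_I\|_2^2\le v_{I'}-v_I.\tag{11}
$$

*Proof.* The vector $p_I$ has minimum norm in the convex hull of the rows of $B$ indexed by $I$. This hull contains $p_{I'}$, so first-order optimality gives $\langle p_{I'}-p_I,p_I\rangle\ge0$. Enlarging the hull gives $v_{I''}\le v_I$, and Cauchy–Schwarz proves the second inequality. The third follows by expanding the square and using the first. □

**Lemma A.2.** *Let $\xi$ be as in Theorem 3.1. Fix $t>0$, intervals $I_0\subset\dots\subset I_N$ and numbers $\mu_0,\dots,\mu_N\le0$. Put $H_s(z)=\mu_s+\langle p_{I_s},z\rangle$. On $U=\{z:\max_sH_s(z)>t\}$, let $s(z)$ be the first index with $H_s(z)>t$, and define*

$$
S(z)=z-2t\,p_{I_s}/v_{I_s},\qquad s=s(z).
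$$

*Then $H_l(S(z))\le-t$ for every $l<s(z)$. Moreover, every Borel set $E\subseteq U$ satisfies $\mathbb P(\xi\in E)\le\mathbb P\{\xi\in S(E)\}$.*

*Proof.* Fix $z\in U$ and write $s=s(z)$. We have $\langle p_{I_s},z\rangle>t-\mu_s\ge t$. In particular, $v_{I_s}>0$, so $S(z)$ is defined. Also,

$$
\|S(z)\|_2^2=\|z\|_2^2-\frac{4t}{v_{I_s}}\big(\langle p_{I_s},z\rangle-t\big)\le\|z\|_2^2.\tag{12}
$$

For $l<s$, the first inequality in (11) gives $H_l(S(z))\le H_l(z)-2t\le-t$. At $l=s$, we have $H_s(S(z))=H_s(z)-2t>-t$. Thus $s(z)$ can be recovered from $S(z)$: it is the first index $l$ at which $H_l(S(z))>-t$.

The sets $E_s=E\cap\{s(z)=s\}$ therefore have disjoint images under $S$. On each of them, $S$ is a fixed translation, and by (12) it does not decrease the density of $\xi$. Hence $\mathbb P(\xi\in E_s)\le\mathbb P\{\xi\in S(E_s)\}$. Summing over $s$ completes the proof. □

## B PROOFS FOR EXACT DOMINATION

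*Proof of Theorem 3.1.* By Lemma 2.2(c), we may assume $f_k=0$. For a value $z$ of the noise, write

$$
M_I(z)=\lambda_I^\top f+\langle p_I,z\rangle,\qquad e(z)=T_k(f+Bz),\qquad r(z)=(Bz)_k.
$$

Thus $e$ is the corrected error and $r$ is the raw error. We first prove

$$
\mathbb P\{e>t,\ r\le t\}\le\mathbb P\{e>-t,\ r\le-t\}.\tag{13}
$$

Apply Lemma A.2 with $I_s=[k-s,k]$ and $\mu_s=\lambda_{I_s}^\top f$, for $0\le s<k$. Monotonicity of $f$ and nonnegativity of the weights give $\mu_s\le0$. Here $H_s=M_{I_s}$ and $H_0=r$.

Let $z\in E=\{e>t,\ r\le t\}$. Peeling at level $t$ marks $k$ high. It therefore deletes $k$ from the right of some $I_{s'}$ with $M_{I_{s'}}(z)>t$. Hence $z\in U$, and $s=s(z)$ satisfies $1\le s\le s'$. Since $s\ge1$, Lemma A.2 gives $r(S(z))\le-t$.

Every interval $I$ visited up to and including the deletion of $k$ contains $I_{s'}$, and hence contains $I_s$. For these intervals, the second inequality in (11) gives

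$$
M_I(S(z))+2t\ge M_I(z).
$$

Define an array on all intervals by $M'_I=\min\{M_I(z),\,M_I(S(z))+2t\}$. It agrees with $M(z)$ on the visited intervals. Peeling $M'$ at level $t$ thus follows the same path and marks $k$ high. The recursion is nondecreasing in the array and commutes with constants, so $e(S(z))+2t>t$.

We have shown that $S(E)\subseteq\{e>-t,\ r\le-t\}$. Lemma A.2 now proves (13).

Next, reverse and negate both $f$ and the rows of $B$, and reverse the weights. The resulting model satisfies the same assumptions. By reversal symmetry, (13) for that model reads

$$
\mathbb P\{e<-t,\ r\ge-t\}\le\mathbb P\{e<t,\ r\ge t\}.\tag{14}
$$

Combining (13) and (14),

$$
\begin{aligned}
\mathbb P\{|e|>t\}&\le\mathbb P\{e>t,\ r>t\}+\mathbb P\{e<t,\ r\ge t\}\\
&\quad+\mathbb P\{e<-t,\ r<-t\}+\mathbb P\{e>-t,\ r\le-t\}\\
&\le\mathbb P\{r\ge t\}+\mathbb P\{r\le-t\}.
\end{aligned}
$$

The variable $r$ is either identically zero or has a density. The last expression therefore equals $\mathbb P\{|r|>t\}$. □

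*Proof of Proposition 3.2.* Put $I_s=[k-s,j]$ and $H_s=\langle p_{I_s},\xi\rangle$, where $\xi$ is standard normal. Lemma 2.2(b) gives $T_k\le f_j+\max_sH_s$. If $v_{[k,j]}=0$, every $H_s$ vanishes and the claim follows. Otherwise, apply Lemma A.2 with $\mu_s=0$ and $t=z\,v_{[k,j]}^{1/2}$ to obtain

$$
\mathbb P\{\max_sH_s>t,\ H_0\le t\}\le\mathbb P\{H_0\le-t\}.
$$

Adding $\mathbb P\{H_0>t\}$ proves the first bound. Reversal symmetry proves the second. □

## C PROOFS FOR ESTIMATED COVARIANCE AND PRIVATE REPORTS

### C.1 FIXED DIMENSION

In units of the standard error, the gaps in $f_n$ may diverge. The following lemma shows that small changes in the weights remain harmless.

**Lemma C.1.** *Let $\Sigma_n\to\Sigma$ with $\Sigma$ positive definite. If each $f_n$ is nondecreasing and $(z_n)$ is bounded, then $T^{\Sigma_n}(f_n+z_n)-T^\Sigma(f_n+z_n)\to0$.*

*Proof.* Fix $k$ and translate so that $f_{n,k}=0$. It suffices to treat subsequences along which $y_n=f_n+z_n$ converges in $[-\infty,\infty]^K$. The limit $y$ is finite on an interval $[c,d]$ containing $k$. It equals $-\infty$ to the left of this interval and $+\infty$ to the right. The weights for $\Sigma_n$ converge to those for $\Sigma$, by uniqueness in (1).

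For $[i,j]\subseteq[c,d]$, let $t_{i,j}$ be $T_k^{i,j}$ computed from $\Sigma$ and $y$, with the boundary conventions of (2). We show by induction on $j-i$ that $T_k^{i,j}$, computed from $\Sigma_n$ and $y_n$, tends to $t_{\max(i,c),\min(j,d)}$.

If $[i,j]\subseteq[c,d]$, this follows from continuity. If $i<c$ and $j>d$, both outer terms in (10) tend to $t_{c,d}$.

Suppose that $i\ge c$ and $j>d$. If the limiting weights on $[i,j]$ put mass beyond $d$, the average over $[i,j]$ tends to $+\infty$. Otherwise these weights equal $\lambda_{[i,d]}$, and the terms beyond $d$ are eventually nonnegative. In either case, the lower limit of the average is at least $M_{[i,d]}(y)$. The outer terms in (10) tend to $t_{i+1,d}$ and $t_{i,d}$. By (2) and (10),

$$
t_{i+1,d}\le t_{i,d}\le\max\{t_{i+1,d},M_{[i,d]}(y)\},
$$

so the median tends to $t_{i,d}$. The remaining case follows by reversal symmetry.

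Thus $T_k^{\Sigma_n}(y_n)\to t_{c,d}$. The constant sequence $\Sigma$ gives the same limit. □

*Proof of Corollary 3.3.* Put $Z_n=\sqrt n(g_n-f_n)$ and $\phi_n(z)=T_k^\Sigma(\sqrt nf_n+z)-\sqrt nf_{n,k}$. Lemma C.1 holds for arbitrary sequences, so its convergence is uniform over nondecreasing means and bounded noise. Tightness of $Z_n$ therefore gives

$$
\sqrt n\{T_k^{\widehat\Sigma_n}(g_n)-f_{n,k}\}=\phi_n(Z_n)+o_{\mathbb P}(1).
$$

Couple $Z_n$ to $Z\sim N(0,\Sigma)$ so that $Z_n\to Z$ almost surely. Each $\phi_n$ is 1-Lipschitz, so $\phi_n(Z_n)-\phi_n(Z)\to0$. Theorem 3.1 gives $\mathbb P\{|\phi_n(Z)|>t\}\le2\overline\Phi(t/\Sigma_{kk}^{1/2})$ for all $n$ and $t>0$. Continuity of this bound and consistency of $\widehat\Sigma_{n,kk}$ complete the proof. □

### C.2 DECODER COEFFICIENTS

**Lemma C.2.** *For either decoder, $R$ has rank $K$, $\|w_k\|_2^2\ge1/(2J)$ and $\|w_k\|_1\le J^2$.*

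*Proof.* The point masses at $x_k$ and $x_{k+1}$ have grid CDFs that differ by the $k$th unit vector. Their node masses differ by a vector $\Delta_k$ with $\|\Delta_k\|_2^2\le2J$. Unbiasedness implies that $R\Delta_k$ is the $k$th unit vector. This proves the rank claim, and Cauchy–Schwarz gives the lower bound.

The canonical decoder has $\|w_k\|_1=\ell_k\le J$. For LS, let $A$ be the node–leaf incidence matrix, let $h_k$ indicate the first $k$ leaves, and let $Q$ have orthonormal columns spanning $\mathbf 1^\perp$. The normal equations give $w_k=AQ(Q^\top A^\top AQ)^{-1}Q^\top h_k$.

For a dyadic block of $2^l$ leaves, $1\le l\le J$, let $\psi$ equal $1$ on its left half, $-1$ on its right half and zero elsewhere. These Haar vectors form an orthogonal basis of $\mathbf 1^\perp$. Only nodes contained in one half contribute to $A\psi$. Hence $A^\top A\psi=(2^l-1)\psi$ and $\|A\psi\|_1=l2^l$, and

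$$
w_k=\sum_\psi\frac{\langle h_k,\psi\rangle}{2^l(2^l-1)}A\psi .
$$

For each $l$, at most one inner product is nonzero, and it is at most $2^{l-1}$ in absolute value. Thus $\|w_k\|_1\le\sum_{l\le J}l\le J^2$. □

In particular, $\widehat\Sigma$ is positive definite. The weights in (5) are therefore uniquely defined, continuous functions of $\widehat\pi$.

### C.3 GROWING GRIDS

Put $\Lambda=\log(Dm)$, $\Omega=\Omega(\pi)$ and $\widehat\Omega=\Omega(\widehat\pi)$. Call the first $m_0$ cycles the pilot. In this subsection, constants depend only on $\varepsilon_{\max}$. In particular, $\kappa\ge1/C$, $1/a\le C\sqrt\kappa$ and $J\le C\Lambda$.

We use the coupling of Komlós et al. (1975). For every $N\ge1$, the empirical CDF $G_N$ of $N$ uniform variables can be constructed with a Brownian bridge $\mathbb B$ so that, for a universal $C$ and all $x>0$,

$$
\mathbb P\Big\{\sup_u|N\{G_N(u)-u\}-\sqrt N\,\mathbb B(u)|>C(\log N+x)\Big\}\le Ce^{-x}.\tag{15}
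$$

**Lemma C.3.** *The node totals can be coupled with a vector $\widehat\Gamma$ whose conditional law given the pilot is $N(0,\widehat\Omega)$, so that with probability at least $1-C/m$,*

$$
\|\widehat\Omega-\Omega\|_{\rm op}\le C\kappa\Lambda^{1/4}m^{-1/6},\qquad\|\sqrt m(\overline W-\pi)-\widehat\Gamma\|_\infty\le C\sqrt\kappa\,\Lambda m^{-1/6}.\tag{16}
$$

*Proof.* Each probabilistic bound below holds simultaneously over the $2D-2$ nodes, outside an event of probability $C/m$, by a union bound.

*The pilot.* Let $y^0$ be the pilot average. Hoeffding's inequality gives $\|y^0-\pi\|_\infty\le C(\kappa\Lambda/m_0)^{1/2}$. The optimality condition for projection onto the simplex gives

$$
\|\widehat\pi_r-\pi_r\|_2^2\le\langle y_r^0-\pi_r,\widehat\pi_r-\pi_r\rangle\le2\|y^0-\pi\|_\infty .
$$

By (3), $\|\widehat\Omega-\Omega\|_{\rm op}\le4\max_r\|\widehat\pi_r-\pi_r\|_2$. This proves the first bound in (16).

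*The remaining cycles.* Let $y^1$ be the average of the other $m_1=m-m_0\ge m/2$ cycles, and let $N_\nu$ be their true cell counts. We construct all variables in this step independently of the pilot. Applying (15) independently at each level gives

$$
N_\nu=m_1\pi_\nu+\sqrt{m_1}\,\beta_\nu+O(\Lambda),
$$

where the level blocks of $\beta$ are independent with laws $N(0,\operatorname{diag}\pi_r-\pi_r\pi_r^\top)$.

Given the counts, the bit totals are independent across nodes. Each is a sum of independent $\operatorname{Bin}(N_\nu,1/2)$ and $\operatorname{Bin}(m_1-N_\nu,q)$ variables. Its conditional mean is $qm_1+aN_\nu$, and its conditional variance is $a^2(m_1\kappa+N_\nu)$. Apply (15) independently to each nonempty binomial, conditionally on $(N,\beta)$. After decoding, we obtain

$$
\sqrt{m_1}(y^1_\nu-\pi_\nu)=\beta_\nu+(\kappa+N_\nu/m_1)^{1/2}\zeta_\nu+O\big(\sqrt{\kappa/m}\,\Lambda\big).
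$$

The $\zeta_\nu$ are conditionally independent standard normals, and hence are independent of $(N,\beta)$. Since $|N_\nu/m_1-\pi_\nu|\le C\sqrt{\Lambda/m}$ and $|\zeta_\nu|\le C\sqrt\Lambda$, replacing $N_\nu/m_1$ by $\pi_\nu$ preserves the order of the remainder. Define $\Gamma_\nu=\beta_\nu+(\kappa+\pi_\nu)^{1/2}\zeta_\nu$. Then $\Gamma\sim N(0,\Omega)$.

*Combining the samples.* We have

$$
\sqrt m(\overline W-\pi)=\frac{m_0}{\sqrt m}(y^0-\pi)+\sqrt{\frac{m_1}m}\,\sqrt{m_1}(y^1-\pi).
$$

The first term has supremum norm at most $C(\kappa\Lambda m_0/m)^{1/2}$. Also, $\|\Gamma\|_\infty\le C\sqrt{\kappa\Lambda}$ and $1-\sqrt{m_1/m}\le m_0/m$. The second bound in (16) thus holds with $\Gamma$ in place of $\widehat\Gamma$.

*Changing the covariance.* Set $\widehat\Gamma=\widehat\Omega^{1/2}\Omega^{-1/2}\Gamma$, which has the required conditional law. If $x$ is a unit eigenvector of $\widehat\Omega^{1/2}-\Omega^{1/2}$ with eigenvalue $\theta$, then

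$$
x^\top(\widehat\Omega-\Omega)x=\theta\,x^\top(\widehat\Omega^{1/2}+\Omega^{1/2})x .
$$

Both covariance matrices dominate $\kappa I$, so $|\theta|\le\|\widehat\Omega-\Omega\|_{\rm op}/(2\sqrt\kappa)$. On the pilot event above, each coordinate of $\widehat\Gamma-\Gamma$ is therefore conditionally centered normal with standard deviation at most $C\sqrt\kappa\,\Lambda^{1/4}m^{-1/6}$. A Gaussian union bound completes the proof. □

*Proof of Theorem 3.4.* Lemma 2.2(c) gives $\|T(g)-f\|_\infty\le\|g-f\|_\infty$ for any choice of weights. Clamping cannot increase the distance from $f_k\in[0,1]$. The triangle inequality for the step extensions then proves (9).

For (8), put $s_k^2=\widehat\Sigma_{kk}$ and $g^*=f+R\widehat\Gamma/\sqrt m$. Given the pilot, the weights are fixed and $g^*\sim N(f,\widehat\Sigma/m)$. Theorem 3.1 yields

$$
\mathbb P\{\sqrt m\,|T_k^{\widehat\Sigma}(g^*)-f_k|>z s_k\}\le2\overline\Phi(z).\tag{17}
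$$

This also holds trivially for $z\le0$.

Let $\delta=C_1\Lambda^{7/2}m^{-1/6}$ with $C_1$ sufficiently large. We may assume $\delta\le1/2$, since otherwise (8) is trivial. By (3) and Lemma C.2, $s_k^2\ge\kappa/(2J)$. On the event (16), Lemmas 2.2(c) and C.2 give

$$
\sqrt m\,|T_k^{\widehat\Sigma}(g)-T_k^{\widehat\Sigma}(g^*)|\le CJ^2\sqrt\kappa\,\Lambda m^{-1/6}\le\delta s_k.\tag{18}
$$

It remains to compare $s_k$ with $\widehat\sigma_k$. The true cycle variance is $\sigma_k^2=w_k^\top\Omega w_k\ge\kappa\|w_k\|_2^2$. Thus (16) implies $|s_k^2/\sigma_k^2-1|\le C\Lambda^{1/4}m^{-1/6}$. Inequality (4) with one cycle bounds the fourth moment of $(V_{b,k}-f_k)/\sigma_k$ by a constant. By Chebyshev's inequality,

$$
\mathbb P\{|\widehat\sigma_k^2/\sigma_k^2-1|>m^{-1/6}\}\le Cm^{-2/3}.
$$

Hence $\widehat\sigma_k\ge(1-\delta)s_k$ outside an event of probability $Cm^{-2/3}$. Together with (17) and (18), this gives, for $z>0$,

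$$
\mathbb P\{\sqrt m\,|\widehat F(x_k)-f_k|>z\widehat\sigma_k\}\le2\overline\Phi\{(1-\delta)z-\delta\}+Cm^{-2/3}\le2\overline\Phi(z)+C\delta .
$$

The last step is uniform in $z$, because the normal density $\varphi$ and the function $z\varphi(z/2)$ are bounded. Taking $z=z_{1-\alpha/2}$ proves (8). □

### C.4 PUBLIC WEIGHTS

*Proof of Proposition 3.5.* Put $p_I=R^\top\lambda_I$. Lemma 2.2(b) and monotonicity of $f$ give

$$
T_k(g)-f_k\le\max_{i\le k}\langle p_{[i,k]},\overline W-\pi\rangle .
$$

Let $\mathcal P=\{0\}\cup\{p_{[i,k]}:i\le k\}$. By (11), the squared distance between two points of $\mathcal P$ is at most the absolute difference of their squared norms. These squared norms lie in $[0,\|w_k\|_2^2]$. Thus $\mathcal P$ has diameter at most $\|w_k\|_2$, and its covering number at radius $\eta$ satisfies $\mathcal N(\eta)\le1+\|w_k\|_2^2/\eta^2$.

By (4), the process $\langle p,\overline W-\pi\rangle$ has sub-Gaussian increments with scale $C\|p-p'\|_2/(a\sqrt m)$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds its oscillation on $\mathcal P$, with probability at least $1-2e^{-u^2}$, by

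$$
\frac C{a\sqrt m}\Big\{\int_0^{\|w_k\|_2}\sqrt{\log\mathcal N(\eta)}\,d\eta+u\|w_k\|_2\Big\}\le\frac{C'(1+u)\|w_k\|_2}{a\sqrt m}.
$$

The lower tail is treated in the same way, using the intervals $[k,j]$. Clamping and $\|w_k\|_2^2\le\ell_k$ give the stated bound. The proof of (9) did not depend on the weights. □

## D PROOFS FOR THE LOWER BOUNDS

*Proof of Proposition 3.6.* For (a), give $f$ a normal prior with mean $b^2(1,2,\dots,K)^\top$ and covariance $b^2\Sigma$. The posterior law of $f_k$ is normal with variance $\Sigma_{kk}/(1+b^{-2})$. Every estimator therefore has average error probability at least

$$
2\overline\Phi\big\{t(1+b^{-2})^{1/2}/\Sigma_{kk}^{1/2}\big\}.
$$

The supremum over nondecreasing $f$ is at least this quantity minus the prior probability of violating the order. That probability tends to zero as $b\to\infty$, which proves (a).

For (b), put $\Delta^2=\log(1+N/4)$. Under $P_0$, let the first $N$ means be zero and the last $N$ be $\Delta$. Let $P_+$ be the mixture obtained by raising one uniformly chosen lower mean to $\Delta$. Let $P_-$ be the mixture obtained by lowering one uniformly chosen upper mean to zero. All these mean vectors satisfy the constraints.

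Each mixture has a likelihood ratio with respect to $P_0$ that averages $N$ independent variables of mean one and variance $e^{\Delta^2}-1$. Its chi-squared divergence from $P_0$ is therefore $1/4$, and its total variation distance is at most $1/4$.

For $E=\{\max_{i\le N}\widehat f_i\le\Delta/2\}$, it follows that $P_+(E)+P_-(E^c)\ge1/2$. On $E$, a raised coordinate has error at least $\Delta/2$. On $E^c$, the order constraints force every upper estimate above $\Delta/2$, so a lowered coordinate has error at least $\Delta/2$. One of the two mixture probabilities is at least $1/4$, and so is the corresponding probability under some component of that mixture. □
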